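\documentclass{article}
\usepackage{fullpage}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Quantile Estimation with Level-Uniform Error Bounds for Non-preemptive Priority Queues with Exponential-Type Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simulation of the $p$-quantile of the steady-state response time in a stable single-server queue with non-preemptive priorities, Poisson arrivals and smooth service densities of exponential type, such as phase-type densities. For exponential service times, Guang et al.\ (2022) proved a central limit theorem for a regenerative importance sampling estimator at a fixed $p$, under unverified smoothness and moment conditions. We construct a new estimator and prove, for every class, a Berry--Esseen bound of order $m^{-1/2}$ in the number $m$ of replications. For a fixed system, both the constant in this bound and the asymptotic variance stay bounded as $p\to1$, and a replication has expected cost logarithmic in $1/(1-p)$. The same uniformity holds for the coverage of batching confidence intervals. We also show that no choice of importance rates keeps the asymptotic variance of the earlier estimator bounded for the low class of its own two-class test system.
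\end{abstract}

\section{INTRODUCTION}

A service-level agreement (SLA) for a switch or a server promises that the response time exceeds a threshold with probability at most $1-p$. Setting the threshold requires the quantile $Q(p)$ of the steady-state response time, with an error bar that remains reliable when $1-p$ is as small as $10^{-5}$ or $10^{-10}$.

Guang et al.\ (2022) considered this problem for a non-preemptive priority queue with Poisson arrivals and exponential service times. They combined regenerative simulation with importance sampling (IS), and their Theorem 1 is a central limit theorem (CLT) for the resulting estimator at a fixed $p$. It assumes that, near $Q(p)$, the response time distribution has a bounded second derivative and the cycle output has a bounded moment of order $2+\varepsilon$. It gives no rate and does not control the variance or the normal approximation as $p\to1$.

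We give an estimator $\hat Q_m(p)$, based on $m$ replications, such that for any fixed $p_0\in(0,1)$,
$$
\sup_{p_0\le p<1}\ \sup_{z}\left|P\left(\frac{\sqrt m\,(\hat Q_m(p)-Q(p))}{\sigma_p}\le z\right)-\Phi(z)\right|\le\frac{C}{\sqrt m},
\qquad \sup_{p_0\le p<1}\sigma_p\le C .
$$
Here $\Phi$ is the standard normal distribution function and $C$ depends only on the system and $p_0$ (Theorem \ref{thm:main}). Thus the number of replications needed for a given \emph{absolute} error and confidence is bounded in $p$. The result holds for every class of every stable system in the model of Guang et al.\ (2022), and more generally under Assumption \ref{ass}, which allows all phase-type service times.

Our estimator follows one tagged job instead of a regenerative cycle. Some change of sampler is necessary. For the low class in a family of two-class systems that includes the test system of Guang et al.\ (2022), their estimator has asymptotic variance at least of order $\log^{3/2}(1/(1-p))$, whatever IS rates are used (Theorem \ref{thm:lower}). At a fixed $p$, we also strengthen the CLT for their own estimator: the smoothness condition can be dropped, a second moment suffices, and their moment condition yields a rate (Theorem \ref{thm:fixed}).

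Two further lines of work are close to ours. For quantile estimation at a fixed level, see Iglehart (1976) on regenerative output, Chu and Nakayama (2012) on IS, Glynn and Henderson (2022) on Markov chains, and Reiss (1974) for a Berry--Esseen bound under i.i.d.\ sampling. We use the inversion argument common to this literature. Hult and Svensson (2009) and Nakayama and Tuffin (2024) study the relative error of quantile estimators in extreme regimes. Berry--Esseen bounds that are uniform in the rarity were proposed for probability estimators by Tuffin (1999), under the name of bounded normal approximation. For priority queues, Setayeshgar (2012) designs IS for a preemptive two-class server by large deviations. Abate and Whitt (1997) show that the low-priority waiting time tail can carry a factor $\gamma^{-1/2}$ or $\gamma^{-3/2}$ besides its exponential decay. These regimes are their discovery, and our task is to control the moments of a sampler in all of them. We know of no earlier estimator for multi-class non-preemptive queues with a normal approximation that is uniform in $p$.

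\textbf{Outline:} Section \ref{sec:model} gives the model and Section \ref{sec:alg} builds the estimator. Section \ref{sec:CI} proves the main theorem and derives confidence intervals. Section \ref{sec:comp} analyzes the regenerative estimator.

\section{PROBLEM SETTING}\label{sec:model}

One server processes jobs of classes $1,\dots,K$, where a smaller index means a higher priority. Class $l$ arrives as a Poisson stream of rate $\lambda_l>0$. Its service times are i.i.d.\ with density $b_l$ and tail function $\bar B_l$, which equals $1$ on $(-\infty,0]$. All inputs are independent, each class is served in order of arrival, and no service is interrupted. The total load satisfies $\rho<1$.

Fix a class $k$ and $p_0\in(0,1)$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the system and $p_0$, but not on $p$ or $m$. We write $A\asymp B$ for $cB\le A\le CB$, and $\|\cdot\|_r$ for the $L^r$ norm. The following assumption is in force throughout.

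\begin{assumption}\label{ass}
Each $b_l$ is continuously differentiable on $[0,\infty)$ and positive on $(0,\infty)$, with $|b_l'|\le C\bar B_l$. For some $\mu_l>0$ and $a_l\ge0$, we have $\bar B_l(y)\asymp(1+y)^{a_l}e^{-\mu_ly}$ on $[0,\infty)$.
\end{assumption}

Exponential laws satisfy this with $a_l=0$, and all phase-type laws on $(0,\infty)$ satisfy it too. Integrating $b_l'$ over $[y,\infty)$ shows that the hazard rates are bounded: $b_l\le H\bar B_l$ for some $H$ and all $l$.

Let $W$ be the steady-state waiting time of class $k$. The response time is $W$ plus an independent service time, so its tail is $G(\gamma)=\EE[\bar B_k(\gamma-W)]$. Its density $f$ is at least $(1-\rho)b_k>0$. For $p\in[p_0,1)$, put $u=1-p$. Our target $Q=Q(p)$ is the unique solution of $G(Q)=u$.

We use two classical formulas. Let $X(t)$ be the work brought by classes $l<k$ in $(0,t]$, a compound Poisson process of rate $\Lambda=\sum_{l<k}\lambda_l$. Let $T(v)=\inf\{t\ge0:v+X(t)=t\}$, and let $N(v)$ count the jumps of $X$ up to $T(v)$. On $[0,\infty)$, put
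$$
h=\sum_{l\le k}\lambda_l\bar B_l,\qquad g=(1-\rho)h+\sum_{l>k}\lambda_l\bar B_l .
$$
Define $\phi$ by $\EE[e^{-yT(v)}]=e^{-v\phi(y)}$. The first formula is the waiting time transform (Takagi 1991, Chapter 3):
$$
\EE[e^{-yW}]=\frac{1-\rho+\sum_{l>k}\lambda_l\int_0^\infty e^{-\phi(y)t}\bar B_l(t)\,dt}{1-\int_0^\infty e^{-\phi(y)t}h(t)\,dt}.
$$
Expanding the geometric series shows that $W$ is distributed as $T(V)$, where the backlog $V$ is independent of $X$, has an atom $1-\rho$ at zero, and has density
\begin{equation}\label{eq:fV}
f_V=\sum_{j\ge0}h^{*j}*g\quad\text{on }(0,\infty).
\end{equation}

The second is the ballot formula (Tak\'acs 1967). Write $\pi_n(y)=e^{-y}y^n/n!$, and let $t_n$ be $v$ plus the sum of the first $n$ jump sizes of $X$. For $v>0$, measurable $\psi\ge0$, and any compound Poisson process $X$ with positive jumps,
\begin{equation}\label{eq:takacs}
\EE[\psi(T(v),N(v));\,T(v)<\infty]=\sum_{n\ge0}\EE\left[\frac{v}{t_n}\pi_n(\Lambda t_n)\psi(t_n,n)\right].
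\end{equation}
When $k=1$, we have $T(v)=v$, and every sum over $n$ consists of the term $n=0$.

\section{ALGORITHM DESIGN}\label{sec:alg}

A long wait comes from a large backlog, from heavy high-priority traffic after the arrival, or from both. We simulate the two causes separately (Sections \ref{sub:V} and \ref{sub:T}) and randomize the backlog at which they meet (Section \ref{sub:q}). Section \ref{sub:alg} assembles the estimator.

\subsection{Importance Sampling for the Backlog}\label{sub:V}

The integral $\int_0^\infty e^{yt}h(t)\,dt$ is below $1$ at $y=0$ and diverges as $y\uparrow\min_{l\le k}\mu_l$. Let $\theta_0$ be the point at which it equals $1$. Let $0=U_0<U_1<\cdots$ be a random walk with increment density $e^{\theta_0t}h(t)$. This is the tilting of Siegmund (1976), applied to ladder heights. By \eqref{eq:fV},
\begin{equation}\label{eq:fhat}
\hat f_V(v)=\sum_{j:\,U_j\le v}e^{-\theta_0U_j}g(v-U_j)
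\end{equation}
is unbiased for $f_V(v)$.

A slow low-priority job can dominate the backlog. Let $\mu_*=\min_{l>k}\mu_l$, with $\mu_*=\infty$ if $k=K$. When $k<K$, let $a_*=\max\{a_l:l>k,\ \mu_l=\mu_*\}$. Set
$$
\theta=\min\{\theta_0,\mu_*\},\qquad
d=\begin{cases}0,&\theta_0<\mu_*,\\ a_*+1,&\theta_0=\mu_*,\\ a_*,&\theta_0>\mu_*.\end{cases}
$$

\subsection{Importance Sampling for the High-Priority Traffic}\label{sub:T}

Let $\kappa(y)=\sum_{l<k}\lambda_l\int_0^\infty(e^{yt}-1)b_l(t)\,dt$, and define
$$
s=\max\{y\in[0,\theta]:\kappa'(y)\le1\},\qquad \eta=s-\kappa(s),\qquad \delta=1-\kappa'(s),\qquad \tilde\Lambda=\Lambda+\kappa(s).
$$
Since $\kappa$ is convex and $\kappa'(0)<1$, we have $0<\eta\le\theta_0<\mu_k$.

For $k\ge2$, let $X_1,X_2,\dots$ be i.i.d.\ with density $\tilde\Lambda^{-1}e^{st}\sum_{l<k}\lambda_lb_l(t)$, independent of $(U_j)$. Their mean $\chi$ satisfies $\tilde\Lambda\chi=1-\delta$. From now on,
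$$
t_n=v+X_1+\dots+X_n,\qquad w_n=\frac{v}{t_n}\,\pi_n(\tilde\Lambda t_n)\,e^{sv-\eta t_n}.
$$
The likelihood ratio of $X_1,\dots,X_n$ is $(\tilde\Lambda/\Lambda)^ne^{-s(t_n-v)}$, so \eqref{eq:takacs} becomes
\begin{equation}\label{eq:tilt}
\EE[\psi(T(v),N(v))]=\EE\Big[\sum_{n\ge0}w_n\psi(t_n,n)\Big].
\end{equation}
For $k=1$, this holds with $t_0=v$ and $w_0=1$. No arrival epochs are simulated. The requirement that the work ahead of the tagged job first runs out at $t_n$ is integrated into $w_n$.

\subsection{Choosing the Backlog Level}\label{sub:q}

Since $s<\theta$ forces $\delta=0$, exactly one of the following cases occurs.
\begin{center}
\begin{tabular}{|c|l|c|c|}
\hline
\textbf{Case}&\textbf{Condition}&$\omega(y)$&$\beta$\\ \hline
0&$k=1$ (so $\delta=1$, $\eta=s=\theta$)&$1$&$d$\\
I&$k\ge2$, $\delta>0$, $s=\theta$&$\sqrt y$&$d$\\
II&$k\ge2$, $\delta=0$, $s=\theta$&$\sqrt y$&$(d-1)/2$\\
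III&$k\ge2$, $\delta=0$, $s<\theta$&$1$&$-3/2$\\ \hline
\end{tabular}
\end{center}
With $\omega$ and $\beta$ taken from the table, define
$$
\Gamma(y)=(1+y)^\beta e^{-\eta y}\quad(y\ge0),\qquad
q_y(v)=\frac1{\omega(y)}\left(1+\frac{|v-\delta y|}{\omega(y)}\right)^{-3}\quad(y\ge1).
$$
Each $q_y$ is a probability density on $\mathbb R$. We shall see that $\Gamma$ is the order of $G$, and that $q_y$ describes the backlogs responsible for a wait of about $y$. We aim the sampler at the level
\begin{equation}\label{eq:x}
x=\max\left\{1,\ \frac2\eta,\ \frac{I+\beta\log(1+I)}{\eta}\right\},\qquad I=\log\frac1u .
\end{equation}

\subsection{From Weighted Samples to the Quantile}\label{sub:alg}

Draw $v$ from $q_x$ and an exponential time $\Theta$ with mean $x$, independently of each other and of the two walks. One replication is the function
\begin{equation}\label{eq:Y}
Y(\gamma)=(1-\rho)\bar B_k(\gamma)+1_{\{v>0\}}\frac{\hat f_V(v)}{q_x(v)}\sum_{n:\,t_n\le\Theta}w_ne^{t_n/x}\bar B_k(\gamma-t_n).
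\end{equation}
The factor $e^{t_n/x}=1/P(\Theta\ge t_n\mid t_n)$ is the usual Russian roulette correction. Hence \eqref{eq:fhat} and \eqref{eq:tilt} give $\EE[Y(\gamma)]=G(\gamma)$ for all $\gamma\ge0$. The function $Y$ is continuous and decreases to zero.

\medskip
\begin{algorithm}[H]
\caption{Tagged-Job Quantile Simulation}\label{alg}
\textbf{Input:} class $k$, level $p$, number of replications $m$.\\
\textbf{1. Parameters.} Compute $\theta_0,\theta,d,s,\eta,\delta$, and then $x$ from \eqref{eq:x}.\\
\textbf{2. Sampling.} \For{$i=1,\dots,m$, independently}{
Draw $v$ and $\Theta$. If $v>0$, run $(U_j)$ until it exceeds $v$ and $(t_n)$ until it exceeds $\Theta$.\\
Store the points and weights that define $Y_i$ in \eqref{eq:Y}.}
\textbf{Output:} $\hat Q_m(p)=\inf\{\gamma\ge0:\sum_{i=1}^mY_i(\gamma)<mu\}$.
\end{algorithm}

\begin{remark}
The algorithm needs neither a pilot run nor a known upper bound on $Q(p)$. The two increment densities do not depend on $p$. For exponential service times, both are finite mixtures of exponentials.
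\end{remark}

\section{CONFIDENCE INTERVAL}\label{sec:CI}

Our intervals rest on the following uniform version of the CLT.

\begin{theorem}\label{thm:main}
Suppose $\rho<1$ and Assumption \ref{ass} holds. Fix any class $k$ and $p_0\in(0,1)$. Let $\hat Q_m(p)$ be the output of Algorithm \ref{alg}, and let $\sigma_p^2=\var(Y(Q(p)))/f(Q(p))^2$. There are $c,C>0$ such that, for all $p\in[p_0,1)$ and $m\ge1$, we have $c\le\sigma_p\le C$ and
$$
\sup_z\left|P\left(\frac{\sqrt m\,(\hat Q_m(p)-Q(p))}{\sigma_p}\le z\right)-\Phi(z)\right|\le\frac C{\sqrt m}.
$$
The expected number of random variables drawn in one replication is at most $C(1+\log(1/(1-p)))$.
\end{theorem}

The proof uses three lemmas. The first bounds the weight that the sampler puts on a unit window. For $v>0$ and integers $i\ge1$, let
$$
D_i(v)=\hat f_V(v)\sum_{n\ge0}w_n1_{\{i-1<t_n\le i\}} .
$$

\begin{lemma}\label{lem:local}
(a) $\|D_i(v)\|_3\le C\,\Gamma(i)\,q_i(v)$ for all $i\ge1$ and $v>0$.

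(b) There is $\ell>0$ such that $P(y<W\le y+\ell)\ge c\,\Gamma(y)$ for all large $y$.
\end{lemma}

\begin{proof}
Both walks have positive increments with a finite exponential moment. We use three standard facts about such a walk, started at zero (Gut 2009, Chapters 2 and 3).
\begin{itemize}
\item[(R1)] Every moment of its number of points in a unit interval is bounded uniformly over intervals.
\item[(R2)] The first index at which it exceeds $y\ge0$ differs from $y$ divided by the mean increment by at most $C_r\sqrt{1+y}$ in $L^r$, for every $r\ge1$.
\item[(R3)] Its mean overshoot over $y$ is bounded in $y$.
\end{itemize}

\emph{The backlog.} We have $g(y)\asymp\sum_l(1+y)^{a_l}e^{-\mu_ly}$, so $g$ varies by a bounded factor on unit intervals. Consider
$$
\Sigma(v)=\sum_{j=0}^{\lfloor v\rfloor}e^{-\theta_0j}g(v-j).
$$
Class $l$ contributes order $e^{-\theta_0v}$, $(1+v)^{a_l+1}e^{-\theta_0v}$ or $(1+v)^{a_l}e^{-\mu_lv}$, according as $\mu_l$ is greater than, equal to or less than $\theta_0$. Thus $\Sigma(v)\asymp(1+v)^de^{-\theta v}$.

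Splitting \eqref{eq:fhat} into unit intervals and using (R1) gives $\|\hat f_V(v)\|_3\le C\Sigma(v)$. Conversely, the expected number of points of the walk $U$ in $[j,j+1)$ is bounded below, by Blackwell's renewal theorem and the positivity of $h$. For $v\ge1$ this gives $f_V(v)\ge c\Sigma(v)$, because the last term of $\Sigma(v)$ is comparable to the one before it. For $v<1$, the point $U_0=0$ suffices. Therefore
\begin{equation}\label{eq:Vorder}
f_V(v)\asymp\|\hat f_V(v)\|_3\asymp(1+v)^de^{-\theta v}.
\end{equation}
In Case 0 this proves both parts, since $W$ is distributed as $V$ and $q_i\ge1/8$ on $(i-1,i]$. Assume from now on that $k\ge2$.

\emph{Part (a).} We may take $v\le i$, as $D_i(v)=0$ otherwise. For $i=1$, use (R1), $w_n\le e^s$ and $q_1(v)\ge1/8$. Let $i\ge2$. For every $r>0$,
\begin{equation}\label{eq:poisson}
\pi_n(y)\le C_r\,y^{-1/2}\left(1+|n-y|/\sqrt y\right)^{-r},\qquad y\ge\tilde\Lambda,\ n\ge0 .
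\end{equation}
Indeed, Stirling's formula gives $\pi_n(y)\le n^{-1/2}\exp\{-(n-y)^2/(2\max\{n,y\})\}$ for $n\ge1$. This settles $y/2\le n\le2y$. For all other $n$, we have $\pi_n(y)\le e^{-|n-y|/4}$ and $|n-y|\ge y/2$, which again implies \eqref{eq:poisson}.

Since $\tilde\Lambda\chi=1-\delta$, for every $y$ we have
\begin{equation}\label{eq:split}
n-\tilde\Lambda t_n=\frac{\delta y-v}{\chi}+\left(n-\frac{y-v}\chi\right)+\tilde\Lambda(y-t_n).
\end{equation}
Let $n^*$ be the first index with $t_{n^*}>i-1$, and let $M$ be the number of $t_n$ in $(i-1,i]$. By (R1) and (R2), every moment of
$$
\Xi=i^{-1/2}\,|n^*-(i-v)/\chi|+M+\tilde\Lambda
$$
is bounded uniformly in $i$ and $v\le i$. (If $v>i-1$, then $n^*=0$ and the first term is bounded.) For $t_n\in(i-1,i]$ and $y=i$, the last two terms of \eqref{eq:split} total at most $\sqrt i\,\Xi$ in absolute value. Apply \eqref{eq:poisson} and the inequality $1+|a|\le(1+|a+b|)(1+|b|)$ to get
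$$
\sum_n\pi_n(\tilde\Lambda t_n)1_{\{i-1<t_n\le i\}}\le C_r\,M(1+\Xi)^r\,i^{-1/2}\left(1+\frac{|v-\delta i|}{\sqrt i}\right)^{-r}.
$$
The two walks are independent, so \eqref{eq:Vorder} yields
$$
\|D_i(v)\|_3\le C_r(1+v)^{d+1}e^{-(\theta-s)v}\,i^{-3/2}e^{-\eta i}\left(1+\frac{|v-\delta i|}{\sqrt i}\right)^{-r}.
$$
In Case I, take $r=3$ and use $1+v\le2i$. In Case II, take $r=d+4$ and use $1+v\le\sqrt i\,(1+v/\sqrt i)$. In Case III, drop the last factor and use $(1+v)^{d+1}e^{-(\theta-s)v}\le C(1+v)^{-3}$. Each choice gives $C\Gamma(i)q_i(v)$.

\emph{Part (b).} Let $v\in[\delta y+\omega(y),\delta y+2\omega(y)]$. Since $\delta<1$, we have $v\le y$ for large $y$. Now let $n^*$ be the first index with $t_{n^*}>y$. By (R2), (R3) and Markov's inequality, there is a constant $\ell$ such that
$$
t_{n^*}\le y+\ell\quad\text{and}\quad|n^*-(y-v)/\chi|\le\ell\sqrt y
$$
hold together with probability at least $1/2$. On this event, \eqref{eq:split} gives $|n^*-\tilde\Lambda t_{n^*}|\le C\sqrt y$, and Stirling's formula gives $\pi_{n^*}(\tilde\Lambda t_{n^*})\ge cy^{-1/2}$. Keeping only this term in \eqref{eq:tilt}, we obtain
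\begin{equation}\label{eq:lowT}
P\Big(y<T(v)\le y+\ell,\ |N(v)-(y-v)/\chi|\le\ell\sqrt y\Big)\ge c\,v\,y^{-3/2}e^{sv-\eta y}.
\end{equation}
Integrate against $f_V$ over the stated range of $v$ and use \eqref{eq:Vorder}. The result is at least $ce^{-\eta y}$ times $y^d$, $y^{(d-1)/2}$ or $y^{-3/2}$ in Cases I, II and III respectively.
\end{proof}

The second lemma proves the regularity of the response time distribution, with constants relative to the tail.

\begin{lemma}\label{lem:reg}
We have $G\asymp\Gamma$ on $[0,\infty)$ and $f\asymp G$ on $[Q(p_0),\infty)$. For $0<\gamma<\gamma'$,
$$
|f(\gamma')-f(\gamma)|\le C\,G(\gamma)(\gamma'-\gamma).
$$
Moreover, $|x-Q(p)|\le C$ for all $p\in[p_0,1)$.
\end{lemma}

\begin{proof}
Note that $\Gamma(i)\le(1+|i-y|)^{|\beta|}e^{-\eta(i-y)}\Gamma(y)$. Since $0<\eta<\mu_k$, it follows that, for $y\ge0$,
\begin{equation}\label{eq:sum}
\bar B_k(y)+\sum_{i\ge1}(1+|i-y|)^4e^{\eta(i-y)^+/2}\,\Gamma(i)\bar B_k(y-i)\le C\Gamma(y),
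\end{equation}
because the terms, divided by $\Gamma(y)$, decay exponentially in $|i-y|$. By Lemma \ref{lem:local}(a),
$$
P(i-1<W\le i)=\int_0^\infty\EE[D_i(v)]\,dv\le C\Gamma(i).
$$
Hence $G\le C\Gamma$ by \eqref{eq:sum}.

Next, $f(\gamma)=\EE[b_k(\gamma-W);W\le\gamma]\le HG(\gamma)$. For large $\gamma$, Lemma \ref{lem:local}(b) gives
$$
f(\gamma)\ge P(\gamma-\ell-1<W\le\gamma-1)\min_{[1,\ell+1]}b_k\ge c\Gamma(\gamma).
$$
On bounded ranges, use $G>0$ and $f\ge(1-\rho)b_k$. This proves both comparisons.

A job that is still waiting after time $\gamma$ cannot start until the service then in progress ends. Given the history of arrivals and completions, that service has hazard rate at most $H$. Thus $P(\gamma<W\le\gamma')\le H(\gamma'-\gamma)P(W>\gamma)$. Using $|b_k'|\le C\bar B_k$ and $b_k\le H$, we get
$$
|f(\gamma')-f(\gamma)|\le C(\gamma'-\gamma)\EE[\bar B_k(\gamma-W)]+HP(\gamma<W\le\gamma')\le CG(\gamma)(\gamma'-\gamma).
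$$

Finally, $u\asymp\Gamma(Q)$ means $\eta Q-\beta\log(1+Q)=I+O(1)$. Hence $1+Q\asymp1+I$ and $\eta Q=I+\beta\log(1+I)+O(1)$. Compare this with \eqref{eq:x}.
\end{proof}

The third lemma passes from tail probabilities to quantiles. We state it for ratio estimators so that it also covers regenerative simulation. Let $(Y_i,\alpha_i)$ be i.i.d.\ copies of $(Y,\alpha)$. Here $Y\ge0$ is a non-increasing right-continuous random function, $\alpha\ge0$ has finite positive mean, and $\EE[Y(\gamma)]=\EE[\alpha]G(\gamma)$. Define
\begin{equation}\label{eq:general}
\hat Q_m(p)=\inf\Big\{\gamma\ge0:\sum_{i=1}^mY_i(\gamma)<u\sum_{i=1}^m\alpha_i\Big\},\qquad
\zeta(\gamma)=\frac{Y(\gamma)-u\alpha}{u\EE[\alpha]},\qquad \sigma_p=\frac{u\,\varsigma(Q)}{f(Q)},
\end{equation}
where $\varsigma(\gamma)$ is the standard deviation of $\zeta(\gamma)$. Let $\Delta_m(p)$ be the Kolmogorov distance between the law of $\sqrt m(\hat Q_m(p)-Q)/\sigma_p$ and $N(0,1)$. Algorithm \ref{alg} corresponds to $\alpha\equiv1$.

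\begin{lemma}\label{lem:transfer}
Let $r\in(2,3]$, $\nu\in(0,1]$ and $A\ge1$. Suppose that $\varsigma(Q)\ge1/A$ and that, for $|\gamma-Q|\le1/A$,
$$
\|\zeta(\gamma)\|_r\le A,\qquad|\varsigma(\gamma)-\varsigma(Q)|\le A|\gamma-Q|^\nu .
$$
Then $\Delta_m(p)\le C'm^{-\min\{r-2,\nu\}/2}$, where $C'$ depends only on $A,r,\nu,p_0$ and the system.
\end{lemma}

\begin{proof}
Constants in this proof may also depend on $A,r,\nu$. By Lemma \ref{lem:reg}, $\sigma_p\asymp1$. Monotonicity and right-continuity give
\begin{equation}\label{eq:sandwich}
\Big\{\sum_i\zeta_i(\gamma)<0\Big\}\subset\{\hat Q_m(p)\le\gamma\}\subset\Big\{\sum_i\zeta_i(\gamma)\le0\Big\}.
\end{equation}
Put $t=z\sigma_p/\sqrt m$ and $\gamma=Q+t$. Suppose first that $|t|\le\epsilon$, where the constant $\epsilon\le\min\{1/A,Q(p_0)/2\}$ is small enough that $\varsigma(\gamma)\ge1/(2A)$. The Berry--Esseen theorem for i.i.d.\ sums (Petrov 1995, Chapter 5) has error at most $Cm^{-(r-2)/2}\|\zeta-\EE\zeta\|_r^r/\varsigma^r$. Applied to both ends of \eqref{eq:sandwich}, it gives
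$$
|P(\hat Q_m(p)\le\gamma)-\Phi(z')|\le Cm^{-(r-2)/2},\qquad z'=-\sqrt m\,\EE[\zeta(\gamma)]/\varsigma(\gamma).
$$
By Lemma \ref{lem:reg}, uniformly in $p$,
\begin{equation}\label{eq:taylor}
-\EE[\zeta(\gamma)]=\frac{G(Q)-G(Q+t)}u=\frac{tf(Q)}u\,(1+O(|t|)).
\end{equation}
Therefore $|z'-z|\le C|z||t|^\nu$, which is at most $|z|/2$ after decreasing $\epsilon$. The mean value theorem now yields
$$
|\Phi(z')-\Phi(z)|\le C|z|^{1+\nu}e^{-z^2/8}m^{-\nu/2}\le Cm^{-\nu/2}.
$$
This proves the bound for $|z|\le z_0=\epsilon\sqrt m/\sigma_p$. For $|z|>z_0$, monotonicity shows that the error exceeds the error at $\pm z_0$ by at most $\Phi(-z_0)\le C/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $i\ge1$, put $E_i=1+|i-x|$. Both $\omega(i)/\omega(x)$ and its reciprocal are at most $E_i^{1/2}$. As $\omega\ge1$ and $\delta\le1$,
$$
1+\frac{|v-\delta x|}{\omega(x)}\le E_i\left(1+\frac{|v-\delta i|}{\omega(i)}\right).
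$$
Hence $q_i(v)\le E_i^4q_x(v)$ for all $v$. Also $e^{i/x}\le e\cdot e^{\eta(i-x)^+/2}$, because $x\ge2/\eta$. Dropping the restriction $t_n\le\Theta$ in \eqref{eq:Y} gives
$$
Y(x)\le\bar B_k(x)+1_{\{v>0\}}\sum_{i\ge1}\frac{D_i(v)}{q_x(v)}\,e^{i/x}\bar B_k(x-i).
$$
Condition on $v$, and apply Minkowski's inequality, Lemma \ref{lem:local}(a) and \eqref{eq:sum}. The resulting bound does not depend on $v$, so $\|Y(x)\|_3\le C\Gamma(x)$. By Lemma \ref{lem:reg}, this is at most $Cu$.

The function $\log\bar B_k$ is $H$-Lipschitz on $\mathbb R$, so $Y(\gamma')\le e^{H|\gamma'-\gamma|}Y(\gamma)$ on every sample path. Since $|x-Q|\le C$, for $|\gamma-Q|\le1$ we obtain
$$
\|Y(\gamma)\|_3\le Cu,\qquad\|Y(\gamma)-Y(Q)\|_2\le Cu|\gamma-Q|.
$$
Thus $\|\zeta(\gamma)\|_3\le C$ and $|\varsigma(\gamma)-\varsigma(Q)|\le C|\gamma-Q|$.

For a lower bound on the variance, consider the event $\{v\le0\}\cup\{\Theta<v\}$. Its probability is at least $1/2$ if $\delta=0$, and at least $(1-e^{-\delta})/2$ if $\delta>0$. On this event, $Y(Q)=(1-\rho)\bar B_k(Q)\le(1-\rho)u$, whereas $\EE[Y(Q)]=u$. Hence $\varsigma(Q)\ge c$. Lemma \ref{lem:reg} now gives $\sigma_p\asymp1$, and Lemma \ref{lem:transfer} with $r=3$ and $\nu=1$ gives the Berry--Esseen bound.

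Finally, by (R2), the expected number of draws is at most $C(1+\EE|v|+\EE\Theta)$. Here $\EE|v|\le\delta x+\omega(x)\le2x$, $\EE\Theta=x$ and $x\le C(1+I)$.
\end{proof}

To obtain an interval without estimating $f(Q)$, split $m=Jn$ replications into $J\ge2$ batches of size $n$. Let $\bar Q$ and $\hat\sigma^2$ be the sample mean and sample variance of the $J$ batch quantile estimates. With $t^*$ the $0.975$-quantile of Student's law with $J-1$ degrees of freedom, set
$$
CI=\left[\bar Q-t^*\hat\sigma/\sqrt J,\ \bar Q+t^*\hat\sigma/\sqrt J\right].
$$

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $\sup_{p_0\le p<1}|P(Q(p)\in CI)-0.95|\le CJ/\sqrt n$.
\end{corollary}

\begin{proof}
Coverage is a quadratic inequality in the $J$ independent standardized batch estimates. With all but one of them fixed, its solution set is an interval or the complement of one. Replacing that estimate by an independent standard normal variable therefore changes the probability by at most $2\Delta_n(p)$. After $J$ replacements the probability is exactly $0.95$.
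\end{proof}

\section{COMPARISON WITH REGENERATIVE SIMULATION}\label{sec:comp}

In this section service times are exponential, and we study the estimator of Guang et al.\ (2022). A cycle starts when the system empties and is simulated with IS rates $\tilde\lambda_l,\tilde\mu_l>0$. The original rates are restored at the first class-$k$ arrival at which the waiting work of classes $l\le k$, plus the residual service time, exceeds a threshold $\gamma_{\max}\ge Q(p)$. The cycle output is
$$
Y(\gamma)=\sum_nL_n1_{\{R_n>\gamma\}},
$$
where $R_n$ is the response time of the $n$-th class-$k$ job and $L_n$ is the likelihood ratio when that job enters service. The variable $\alpha$ counts the class-$k$ jobs in an independent cycle under the original rates. It is non-degenerate and has all moments. With these choices, \eqref{eq:general} gives their estimator and their normalization $\sigma_p$. We treat the IS rates as given, which amounts to conditioning on the pilot run that selects them.

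\subsection{A Fixed Quantile Level}

\begin{theorem}\label{thm:fixed}
For the regenerative estimator, fix $p$, the IS rates and $\gamma_{\max}$. Suppose $\EE[Y(\gamma_0)^{2+\varepsilon}]<\infty$ for some $\gamma_0<Q(p)$ and $\varepsilon\ge0$. Then $\Delta_m(p)\to0$. If $\varepsilon>0$, then $\Delta_m(p)=O(m^{-\varepsilon/(2+2\varepsilon)})$, with a constant that may depend on $p$ and the sampler.
\end{theorem}

\begin{proof}
We have $\varsigma(Q)>0$ because $\var(\alpha)>0$. For $\gamma\ge\gamma_0$, put $D=|Y(\gamma)-Y(Q)|$. Monotonicity gives $D\le Y(\gamma_0)$ and $\EE[D]=\EE[\alpha]|G(\gamma)-u|=O(|\gamma-Q|)$. By dominated convergence, $\|D\|_2\to0$ as $\gamma\to Q$. For $\gamma_m=Q+z\sigma_p/\sqrt m$, equation \eqref{eq:taylor} then gives
$$
m^{-1/2}\sum_i\zeta_i(\gamma_m)=m^{-1/2}\sum_i\zeta_i(Q)-z\varsigma(Q)+o_P(1).
$$
The ordinary CLT and \eqref{eq:sandwich} prove the first claim.

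For $\varepsilon>0$, let $\nu=\varepsilon/(1+\varepsilon)$. H\"older's inequality gives
$$
\big|\EE[Y(\gamma)^2]-\EE[Y(Q)^2]\big|\le2\EE[D^\nu Y(\gamma_0)^{2-\nu}]\le2\,\EE[D]^\nu\,\EE[Y(\gamma_0)^{2+\varepsilon}]^{1-\nu}.
$$
As $Y$ and $\alpha$ are independent, it follows that $|\varsigma(\gamma)-\varsigma(Q)|=O(|\gamma-Q|^\nu)$. Apply Lemma \ref{lem:transfer} with $r=\min\{2+\varepsilon,3\}$.
\end{proof}

\begin{remark}
The moment condition can fail. Let $\lambda=\sum_l\lambda_l$ and $\tilde\lambda=\sum_l\tilde\lambda_l$. If the idle period $\iota$ that opens a cycle is drawn under the IS rates, as above, then every $L_n$ contains the factor $e^{(\tilde\lambda-\lambda)\iota}$. This factor is independent of the rest of the cycle and has infinite second moment when $\tilde\lambda\ge2\lambda$. The low-class rates selected in Table 2 of Guang et al.\ (2022) have $\tilde\lambda=0.654$ and $\lambda=0.3$. Leaving the idle period untilted removes this factor, but does not affect the next theorem.
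\end{remark}

\subsection{Extreme Quantile Levels}

\begin{theorem}\label{thm:lower}
Let $K=k=2$ with exponential service times, and suppose Case III holds. There are $c>0$ and $p_1<1$ such that, for all $p\in[p_1,1)$, all IS rates and all $\gamma_{\max}\ge Q(p)$, the regenerative estimator has
$$
\sigma_p^2\ge c\log^{3/2}\frac1{1-p},
$$
where the left side may be infinite.
\end{theorem}

\begin{proof}
Write $P$ for the original law and $\tilde P$ for the IS law. Measure time from the first arrival of the cycle, and take $Q$ large. With $\ell$ as in \eqref{eq:lowT}, let $\mathcal A$ be the event that the following three conditions hold.
\begin{itemize}
\item[(i)] The first job has class 1 and service time $1+v$, with $v\in[1,2]$. Exactly one job arrives in $(0,1]$. It has class 2 and service time at most $1$.
\item[(ii)] The class-1 work first vanishes at a time $B\in(Q+1,Q+\ell+1]$. The number $N$ of class-1 arrivals in $(1,B]$ satisfies $|N-(Q-v)/\chi|\le\ell\sqrt Q$.
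\item[(iii)] At each class-2 arrival time $t\in(1,B]$, the total class-2 work that has arrived is at most $t-\ell-1$.
\end{itemize}
Condition (i) has a fixed positive probability. Given (i), condition (ii) has probability at least $cQ^{-3/2}e^{-\eta Q}\ge cu$, by \eqref{eq:lowT} and Lemma \ref{lem:reg}. Condition (iii), strengthened to all $t>1$, is independent of the class-1 input. Its conditional probability is bounded below: require a long fixed gap in class-2 arrivals after time $1$, and then use the strong law with $\lambda_2/\mu_2<1$. Hence $P(\mathcal A)\ge cu$.

On $\mathcal A$, the total work is at most $4$ at the first class-2 arrival. At each later one, at time $t\le B$, it is at most $(B-t)+(t-\ell-1)\le Q$. So the rates are not switched by time $B$, and $\tilde P(\mathcal A)$ can be computed with the IS rates held fixed. Apply \eqref{eq:takacs} with these rates to (ii). There $n\asymp Q$, $v/t_n\le2/Q$ and $\pi_n\le n^{-1/2}$. The sum of $n$ class-1 service times has density $(n/y)\pi_n(\tilde\mu_1y)$ at $y$. Therefore, whatever the rates,
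$$
\tilde P(\mathcal A)\le CQ^{-3/2}\sup_{v\in[1,2]}\int_{Q-v}^{Q+\ell-v}\sum_{n\le CQ}\frac ny\,\pi_n(\tilde\mu_1y)\,dy\le CQ^{-3/2}.
$$

On $\mathcal A$, the first class-2 job enters service at time $B$, after waiting longer than $Q$. The event is determined by that time. By the Cauchy--Schwarz inequality,
$$
cu\le P(\mathcal A)=\tilde\EE[L_11_{\mathcal A}]\le\tilde\EE[Y(Q)1_{\mathcal A}]\le\tilde\EE[Y(Q)^2]^{1/2}\,\tilde P(\mathcal A)^{1/2}.
$$
Thus $\tilde\EE[Y(Q)^2]\ge cu^2Q^{3/2}$, and so $\varsigma(Q)^2\ge cQ^{3/2}-1$. Since $f(Q)\le Hu$ and $Q\asymp\log(1/u)$, the claim follows.
\end{proof}

The test system of Guang et al.\ (2022) has $(\lambda_1,\lambda_2,\mu_1,\mu_2)=(0.1,0.2,1,1)$. For its low class, $\theta=0.7$ and $s=1-\sqrt{0.1}<0.7$, so Theorem \ref{thm:lower} applies. The product of asymptotic variance and expected number of draws per replication is then at least of order $\log^{3/2}(1/u)$ for the regenerative estimator, and at most of order $\log(1/u)$ for Algorithm \ref{alg}.

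\section{CONCLUSION}

For stable non-preemptive priority queues with Poisson arrivals and service times satisfying Assumption \ref{ass}, we have constructed a quantile estimator whose asymptotic variance, normal approximation and interval coverage are controlled uniformly as $p\to1$. The constants depend on the system, and we do not claim uniformity in heavy traffic or near the boundaries between the four cases. Our comparison is analytic, and a numerical study against regenerative simulation and transform inversion remains to be done. Non-Poisson arrivals would require a replacement for the ballot formula.

\footnotesize
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abate, J. and W. Whitt (1997). Asymptotics for M/G/1 low-priority waiting-time tail probabilities. \emph{Queueing Systems} 25, 173--233.
\item Chu, F. and M. K. Nakayama (2012). Confidence intervals for quantiles when applying variance-reduction techniques. \emph{ACM Transactions on Modeling and Computer Simulation} 22(2).
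\item Glynn, P. W. and S. G. Henderson (2022). A central limit theorem for empirical quantiles in the Markov chain setting. In \emph{Advances in Modeling and Simulation}. Springer.
\item Guang, J., G. Hong, X. Chen, X. Peng, L. Chen, B. Bai and G. Zhang (2022). Tail quantile estimation for non-preemptive priority queues. \emph{Proceedings of the 2022 Winter Simulation Conference}. arXiv:2207.03760.
\item Gut, A. (2009). \emph{Stopped Random Walks}, 2nd ed. Springer.
\item Hult, H. and J. Svensson (2009). Efficient calculation of risk measures by importance sampling -- the heavy tailed case. arXiv:0909.3335.
\item Iglehart, D. L. (1976). Simulating stable stochastic systems, VI: Quantile estimation. \emph{Journal of the ACM} 23, 347--360.
\item Nakayama, M. K. and B. Tuffin (2024). Some asymptotic regimes for quantile estimation. \emph{Proceedings of the 2024 Winter Simulation Conference}.
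\item Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\item Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. \emph{Annals of Probability} 2, 741--744.
\item Setayeshgar, L. (2012). \emph{Large Deviations for a Feed-forward Network and Importance Sampling for a Single Server Priority Queue}. PhD thesis, Brown University.
\item Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. \emph{Annals of Statistics} 4, 673--684.
\item Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.
\item Takagi, H. (1991). \emph{Queueing Analysis, Volume 1: Vacation and Priority Systems}. North-Holland.
\item Tuffin, B. (1999). Bounded normal approximation in simulations of highly reliable Markovian systems. \emph{Journal of Applied Probability} 36, 974--986.
\end{list}

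\end{document}
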